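\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{The exact truncation threshold for the moments of Stochastic Newton algorithms and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rates in quadratic mean for the Stochastic Newton algorithm with step $n^{-\gamma}$ and unbounded gradients require the inverse Hessian estimate to be truncated at a level $n^{\beta}$, with $\beta<\gamma-1/2$. We determine how much truncation a convex loss really needs. The answer depends on one exponent $\kappa$, which measures how often a large gradient comes with a small curvature. If $\chi=p(\beta-\gamma)-\kappa\beta$ is negative, the $p$-th moment of the error converges at the usual rate, with the Gaussian constant. If $\chi$ is positive and $\kappa$ is attained, this moment grows like $(n!)^{\chi+o(1)}$, although the estimates are asymptotically normal. Linear regression and a large class of generalized linear models need no truncation. For linear regression, we also give the necessary and sufficient condition on the design for the usual rate.
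\end{abstract}

\section{Introduction}

Many estimation problems amount to finding the minimizer $\theta$ of a convex function
\[
G(h)=\E\left[g(X,h)\right],\qquad h\in\R^d,
\]
from independent copies $X_1,X_2,\dots$ of $X$ observed one at a time. The stochastic gradient algorithm \cite{RM} does this cheaply, but it suffers when the Hessian of $G$ is badly conditioned. The Stochastic Newton algorithm addresses this through the recursion
\[
\theta_{n+1}=\theta_n-\gamma_{n+1}A_n\nabla_hg(X_{n+1},\theta_n),\qquad \gamma_n=c_\gamma n^{-\gamma},
\]
where $A_n$ is the inverse of the average of the Hessians observed so far.

Almost sure convergence and asymptotic normality are known for many versions of this method \cite{BGP,BG,LP,GLP}, including a hybrid one without truncation for logistic regression \cite{BFG}. Less is known about finite samples. High probability bounds for Kalman recursions are given in \cite{VW}, and rates in quadratic mean for a regularized Gauss--Newton method with bounded gradients in \cite{BBGS}.

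The closest work is that of Godichon-Baggioni and Tarrago \cite{GT}. For strongly convex objectives, they obtain the rate $n^{-\gamma}$ in quadratic mean, provided $A_n$ is truncated so that
\[
\|A_n\|\le c_\beta(n+1)^{\beta},\qquad \beta<\gamma-1/2 .
\]
They justify this modification with two examples in which the mean squared error of the untruncated algorithm diverges \cite[Appendix F]{GT}. In both examples the losses $g(x,\cdot)$ are not convex. Yet the truncation is then imposed even for least squares. This suggests the following question: \emph{for a given convex loss, which truncation levels make the moments of the error converge?}

We answer it in terms of an exponent $\kappa\ge0$. Roughly speaking, far from $\theta$, a sample with a large gradient has curvature below $t$ with probability of order $t^\kappa$. The untruncated algorithm corresponds to $\beta=1$. The $p$-th moment is governed by the sign of
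\begin{equation}\label{chi}
\chi=p(\beta-\gamma)-\kappa\beta .
\end{equation}
If $\chi<0$, it is of order $n^{-\gamma p/2}$, with the constant predicted by the central limit theorem. If $\chi>0$ and $\kappa$ is attained, it is $(n!)^{\chi+o(1)}$. This has four consequences.
\begin{itemize}
\item The condition $\beta<\gamma$ suffices for all smooth convex losses, and it cannot be improved.
\item Least squares needs no truncation. The rate $n^{-\gamma}$ holds if and only if the norm of the design has tail $O(t^{-(8-2\gamma)/(2-\gamma)})$.
\item With step $1/n$, which \cite{GT} does not cover, the untruncated algorithm attains the efficient variance in quadratic mean as soon as $\kappa>0$ and the data have all moments.
\item For the analytic, strictly convex regression loss $u^2/2+\cos u$, the untruncated algorithm converges in quadratic mean if $\gamma>3/4$ and explodes if $\gamma<3/4$.
\end{itemize}
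Our bounds hold for all $n$ but, unlike \cite{GT}, we do not compute their constants. On the line $\chi=0$ we only show that divergence can occur.

The lower bound develops the rare event construction of \cite[Appendix F]{GT}. A similar mechanism is known for the Euler scheme \cite{HJK}. The main work is the matching upper bound. It uses the determinant identity behind the elliptical potential lemma \cite{LW,HAK}, with the determinant raised to a power almost equal to $n$.

Section \ref{sec:frame} contains the assumptions and Section \ref{sec:main} the general results. Sections \ref{sec:lm} and \ref{sec:glm} apply them to the linear model and to generalized linear models. Proofs are given in Section \ref{sec:proofs}, and the routine ones in the Appendix.

\section{Framework}\label{sec:frame}

We write $\|\cdot\|$ for the Euclidean and the spectral norms. An observation is a pair $X=(\Phi,Y)$, where $\Phi$ is a $d\times m$ matrix and $Y$ lies in a standard Borel space. The loss is
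\[
g(X,h)=\ell\left(Y,\Phi^Th\right).
\]
The choice $\Phi=I_d$ gives an arbitrary loss, and $m=1$ gives generalized linear models. Derivatives of $\ell$ are taken in its second variable. We fix $p\ge2$ and, except in Section \ref{sec:lm}, we always assume the following.
\begin{itemize}
\item[\textbf{(A1)}] Each $\ell(y,\cdot)$ is twice continuously differentiable, and $0\preceq\nabla^2\ell\preceq LI_m$.
\item[\textbf{(A2)}] The variables $g(X,h)$ and $\|\Phi\|^2$ are integrable, and there is $\mu>0$ such that $\nabla^2G(h)\succeq\mu I_d$ for all $h$.
\item[\textbf{(A3)}] Let $\varepsilon=\nabla\ell(Y,\Phi^T\theta)$. There is $p_0>p$ such that $\E\left[\|\Phi\|^{2p_0}\right]<\infty$ and $\E\left[\|\varepsilon\|^{p_0}\mid\Phi\right]$ is bounded.
\end{itemize}
Assumption \textbf{(A2)} is stronger than the quasi-strong convexity used in \cite{GT}, but it holds in the applications treated there. We set
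\[
H=\nabla^2G(\theta),\qquad \Sigma=\E\left[\Phi\varepsilon\varepsilon^T\Phi^T\right].
\]

For $z\in\R^m$ and a unit vector $v$, define the random curvature and, if $z\neq0$, the random slope by
\[
a(z,v)=v^T\nabla^2\ell(Y,\Phi^T\theta+z)v,\qquad
b(z)=\frac{\|\nabla\ell(Y,\Phi^T\theta+z)-\varepsilon\|}{\|z\|}.
\]
Both lie in $[0,L]$. The exponent $\kappa\ge 0$ enters through the next condition, in which conditional expectations refer to a regular conditional law of $Y$.
\begin{itemize}
\item[\textbf{(F1)}] There are $C_F>0$ and $\nu\ge0$ such that, almost surely, for all $t\in(0,1]$, all unit vectors $v$ and all $\|z\|\ge C_Ft^{-\nu}$,
\[
\E\left[b(z)^p\,\1_{a(z,v)\le t}\mid\Phi\right]\le C_Ft^\kappa .
\]
\end{itemize}
This condition only concerns the loss far from the minimizer. It always holds with $\kappa=0$.

\section{Stochastic Newton algorithms}\label{sec:main}

\subsection{The algorithms}

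Fix $\theta_0\in\R^d$ and a positive definite matrix $S_0$. Let $\gamma_n=c_\gamma n^{-\gamma}$ and $\beta_n=c_\beta n^\beta$, with $c_\gamma,c_\beta>0$ and $\gamma,\beta\in(0,1]$. For $n\ge0$, set
\begin{align*}
S_n&=S_0+\sum_{i=1}^n\nabla_h^2g(X_i,\theta_{i-1}),\qquad
A_n=\min\left\{n+1,\ \beta_{n+1}\lambda_{\min}(S_n)\right\}S_n^{-1},\\
\theta_{n+1}&=\theta_n-\gamma_{n+1}A_n\nabla_hg(X_{n+1},\theta_n).
\end{align*}
Thus $A_n$ is the matrix $(n+1)S_n^{-1}$, scaled down as in \cite{GT} when its norm exceeds $\beta_{n+1}$. If $\beta=1$ and $c_\beta\ge\|S_0^{-1}\|$, the scaling never acts and we obtain the \emph{untruncated} algorithm.

\subsection{Convergence results}

\subsubsection{A first convergence result}

Truncation has no effect on the limit law. Let $N$ be a centered Gaussian vector with covariance
\[
\frac{c_\gamma}{2}H^{-1}\Sigma H^{-1}\quad\text{if }\gamma<1,\qquad
\frac{c_\gamma^2}{2c_\gamma-1}H^{-1}\Sigma H^{-1}\quad\text{if }\gamma=1 .
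\]

\begin{prop}\label{prop:clt}
Suppose that $\gamma\in(1/2,1)$, or that $\gamma=1$ and $c_\gamma>1/2$. Then, for every $\beta$, $\theta_n\to\theta$ almost surely and $n^{\gamma/2}(\theta_n-\theta)$ converges in distribution to $N$.
\end{prop}

This is a variant of results in \cite{BG,LP}. A proof is included in the Appendix for completeness.

\subsubsection{Convergence of the moments below the threshold}

Recall $\chi$ from \eqref{chi}, and set
\[
\tau_n=\E\left[\|\Phi\|^{2p}\min\left\{1,\frac{\|\Phi\|^2}{n^{2-\gamma}}\right\}^{p/2}\right].
\]

\begin{theo}\label{theo:conv}
Suppose that \textbf{(F1)} holds, $\gamma\in(1/2,1)$ and $\chi<0$. Then there is $C$ such that, for all $n\ge1$,
\[
\E\left[\|\theta_n-\theta\|^p\right]\le C\left(n^{-\gamma p/2}+\tau_n\right).
\]
If moreover $\tau_n=o(n^{-\gamma p/2})$, then
\[
n^{\gamma p/2}\,\E\left[\|\theta_n-\theta\|^p\right]\longrightarrow\E\left[\|N\|^p\right].
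\]
\end{theo}

By dominated convergence, $\tau_n$ always tends to $0$, and $\tau_n=o(n^{-\gamma p/2})$ whenever $\Phi$ has a moment of order $p(4-\gamma)/(2-\gamma)$. This order is smaller than $3p$. The term $\tau_n$ comes from one very large covariate, which throws the estimate far away and then freezes it there by inflating $S_n$. Theorem \ref{theo:lm} shows that this effect is real.

For light-tailed designs, the restriction $\gamma>1/2$ can be dropped.

\begin{prop}\label{prop:small}
Suppose that \textbf{(F1)} holds, $\gamma\in(0,1)$, $\chi<0$, and $\|\Phi\|^2$ has a finite exponential moment. Then $\E\left[\|\theta_n-\theta\|^p\right]\le Cn^{-\gamma p/2}$ for all $n\ge1$.
\end{prop}

\subsubsection{Convergence with a step of order $1/n$}

When $\gamma=1$, the condition $\chi<0$ only asks that $\kappa>0$ or $\beta<1$.

\begin{theo}\label{theo:one}
Suppose that \textbf{(F1)} holds, $\gamma=1$, $c_\gamma>1/2$ and $\chi<0$. Suppose also that \textbf{(A3)} holds for every $p_0$. Then, for every $s>0$,
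\[
n^{s/2}\,\E\left[\|\theta_n-\theta\|^s\right]\longrightarrow\E\left[\|N\|^s\right].
\]
In particular, if $\gamma_n=1/n$, then $n\,\E\left[\|\theta_n-\theta\|^2\right]\to\Tr\left(H^{-1}\Sigma H^{-1}\right)$.
\end{theo}

\subsubsection{Divergence of the moments above the threshold}

The following condition says that the exponent $\kappa$ is attained.
\begin{itemize}
\item[\textbf{(F2)}] One has $m=1$ and $\Pb[v^T\Phi=0]=0$ for all $v\ne0$. There is $c_F>0$ such that, almost surely, for all $t\in(0,1]$ and $z\in\R$,
\[
\E\left[\left|\nabla\ell(Y,\Phi^T\theta+z)\right|^p\1_{a(z,1)\le t}\mid\Phi\right]\ge c_Ft^\kappa(1+|z|)^p .
\]
\end{itemize}

\begin{theo}\label{theo:div}
Suppose that \textbf{(F1)} and \textbf{(F2)} hold with the same $\kappa$. If $\chi>0$, then
\[
\frac{\log\E\left[\|\theta_n-\theta\|^p\right]}{n\log n}\longrightarrow\chi .
\]
If $\chi=0$, and $\beta<1$ or $\kappa=0$, then $\E\left[\|\theta_n-\theta\|^p\right]$ grows at least exponentially when $c_\gamma$ is large enough.
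\end{theo}

The value of $\chi$ has a simple interpretation. To keep $A_n$ at the truncation level, the curvatures must be of order $n^{-\beta}$, which costs a factor $n^{-\kappa\beta}$ in probability at each step. In return, each step multiplies the error by $n^{\beta-\gamma}$. The theorems say that no other scenario does better on the factorial scale.

\section{Application to linear model}\label{sec:lm}

Let $Y=\Phi^T\theta+\epsilon$, where $\Phi\in\R^d$ and $H=\E[\Phi\Phi^T]$ is finite and positive definite. The noise $\epsilon$ is centered, independent of $\Phi$, and has finite variance $\sigma^2$. We take $\ell(y,z)=(y-z)^2/2$ and make no other assumption.

\begin{theo}\label{theo:lm}
Let $\gamma\in(1/2,1)$ and $q=(8-2\gamma)/(2-\gamma)$. For the untruncated algorithm, as well as for any truncated one, the following are equivalent:
\begin{itemize}
\item[(i)] $\sup_{n\ge1}n^\gamma\,\E\left[\|\theta_n-\theta\|^2\right]<\infty$ for every $\theta_0$;
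\item[(ii)] $\Pb\left[\|\Phi\|>t\right]=O(t^{-q})$ as $t\to\infty$.
\end{itemize}
When they hold, the convergence
\[
n^\gamma\,\E\left[\|\theta_n-\theta\|^2\right]\longrightarrow\frac{c_\gamma}{2}\sigma^2\Tr\left(H^{-1}\right)
\]
takes place for every $\theta_0$ if and only if $\Pb\left[\|\Phi\|>t\right]=o(t^{-q})$.
\end{theo}

The exponent $q$ lies between $14/3$ and $6$. For comparison, \cite[Theorem 4.1]{GT} uses truncation, moments of order greater than $8$ for the design, and moments of order greater than $4$ for the noise. Its leading term has the factor $2^{3+\gamma}$ in place of $1/2$.

\section{Application to generalized linear models}\label{sec:glm}

Throughout this section, $m=1$.

\subsection{Losses that need no truncation}

\begin{theo}\label{theo:glm}
Suppose that $\nabla^2\ell\ge\alpha$ for some $\alpha>0$, or that there is $K$ such that, almost surely, for all $z$,
\begin{equation}\label{selfb}
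\nabla\ell(Y,\Phi^T\theta+z)^2\le K(1+z^2)\,\nabla^2\ell(Y,\Phi^T\theta+z).
\end{equation}
Then \textbf{(F1)} holds with $\kappa=p/2$. Hence $\chi<0$ for the untruncated algorithm whenever $\gamma>1/2$.
\end{theo}

The first case is called elliptic in \cite{GT}. The second allows the curvature to vanish at infinity. It covers the smoothed squared hinge loss $\ell(y,z)=\frac12\log^2(1+e^{-yz})$, $y=\pm1$, when $\Phi$ is bounded, $\E[\Phi\Phi^T]$ is invertible, and $\Pb[Y=1\mid\Phi]$ is bounded away from $0$ and $1$. Indeed, if $\ell=f^2/2$ with $f\ge0$ convex, then $(\ell')^2\le f^2\ell''$.

\subsection{Losses that need truncation}

Let $Y=\Phi^T\theta+\epsilon$ with $\Phi\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,1)$ independent. Take $\ell(y,z)=\rho(y-z)$, where $\rho$ is even and $\rho''$ is continuous, nonnegative, $2\pi$-periodic and not identically zero.

\begin{theo}\label{theo:per}
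Suppose that, for $t\in(0,1]$, the Lebesgue measure of $\{u\in[0,2\pi]:\rho''(u)\le t\}$ lies between two positive multiples of $t^\kappa$. Then, for all $p\ge2$, $\gamma\in(1/2,1)$ and $\beta\in(0,1]$,
\[
\E\left[\|\theta_n-\theta\|^p\right]=
\begin{cases}
\left(\E\left[\|N\|^p\right]+o(1)\right)n^{-\gamma p/2}&\text{if }\chi<0,\\
(n!)^{\chi+o(1)}&\text{if }\chi>0.
\end{cases}
\]
\end{theo}

Every $\kappa>0$ is obtained with $\rho''(u)=|\sin u|^{1/\kappa}$. If $\rho''$ vanishes on an interval, then $\kappa=0$ and the threshold is $\beta=\gamma$.

For $\rho(u)=u^2/2+\cos u$, one has $\kappa=1/2$, and the threshold in quadratic mean is $\beta=4\gamma/3$. For instance, with $\gamma=2/3$, any $\beta<8/9$ gives the rate $n^{-2/3}$, while the untruncated algorithm has mean squared error $(n!)^{1/6+o(1)}$.

\section{Proofs}\label{sec:proofs}

We write $\F_n=\sigma(X_1,\dots,X_n)$, $\varepsilon_n=\nabla\ell(Y_n,\Phi_n^T\theta)$, $R=\|\Phi\|^2$, $R_n=\|\Phi_n\|^2$, and
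\[
\Delta_n=\theta_n-\theta,\quad V_n=G(\theta_n)-G(\theta),\quad D_n=\gamma_{n+1}A_n,\quad
\eta_n=(n+1)^{-\gamma},\quad T_n=\|S_0\|+L\sum_{i=1}^nR_i .
\]
The positive constants $c,C$ may change from line to line and never depend on $n,i,k,t$. We have $\|S_n\|\le T_n$, $c\|\Delta_n\|^2\le V_n\le C\|\Delta_n\|^2$ and $\|\nabla G(\theta_n)\|^2\ge2\mu V_n$. By \textbf{(A1)},
\begin{equation}\label{crude}
\|\Delta_{n+1}\|\le\left(1+L\|D_n\|R_{n+1}\right)\|\Delta_n\|+\|D_n\|\sqrt{R_{n+1}}\,\|\varepsilon_{n+1}\|.
\end{equation}

To follow the effect of one large covariate, we denote by $\E^k$ and $\Pb^k$ the expectation and probability given $\Phi_k$. Under $\Pb^k$ the observations are still independent, and those of index $i\ne k$ keep their law. The index $k=0$ means that there is no conditioning, and we set $R_0=0$.

Replacing $\kappa$ by $\min\{\kappa,p\}$ preserves \textbf{(F1)} and the sign of $\chi$, and changes nothing when $\chi\ge0$. We therefore assume $\kappa\le p$.

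We will use Chung's lemma \cite{Ch}. Let $f_n\ge0$ satisfy $f_{n+1}\le(1-\alpha n^{-\gamma})f_n+Cn^{-\gamma-\delta}$ for large $n$, with $\alpha,\delta>0$. If $\gamma<1$, then $f_n=O(n^{-\delta})$. If $\gamma=1$ and $\alpha\ne\delta$, then $f_n=O(n^{-\min\{\alpha,\delta\}})$.

The next three lemmas are proved in the Appendix.

\begin{lem}\label{lem:good}
Let $\G_n=\{\lambda_{\min}(S_n)\ge\mu(n+1)/4\}$. Then $\Pb^k[\G_n^c]\le Ce^{-cn}$ for all $k,n\geq0$. On $\G_n$, one has $\|D_n\|\le C\eta_n$ and $\lambda_{\min}(D_n)\ge c(n+1)^{1-\gamma}/T_n$.
\end{lem}

\begin{lem}\label{lem:descent}
Let $1\le r\le p_0/2$. On $\G_n$,
\[
\E\left[V_{n+1}^r\mid\F_n\right]\le V_n^r-rV_n^{r-1}\nabla G(\theta_n)^TD_n\nabla G(\theta_n)+C\eta_n^2\left(V_n^r+V_n^{r-1}\right)+C\eta_n^{2r}.
\]
The same holds under $\Pb^k$ if $k\ne n+1$.
\end{lem}

\begin{lem}\label{lem:max}
For every $A>0$, there is $K\ge1$ such that
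\[
\Pb\left[T_n>K\max\{n,R_1,\dots,R_n\}\right]=O(n^{-A}).
\]
\end{lem}

\subsection{An a priori bound on the moments}

The following proposition is the heart of the paper. When $\chi<0$, it says that the moments grow more slowly than any exponential. The exponentially unlikely events $\G_n^c$ then become harmless.

\begin{prop}\label{prop:key}
Suppose that \textbf{(F1)} holds. Let $p\le s<p_0$ and $\chi_s=s(\beta-\gamma)-\kappa\beta$. There is a deterministic sequence $(\omega_n)$ such that, for all $k,n\ge0$,
\[
\E^k\left[\|\Delta_n\|^s\right]\le(1+R_k)^se^{\omega_n},
\]
with $\omega_n=o(n)$ if $\chi_s<0$, and $\omega_n=(\chi_s+o(1))\,n\log n$ if $\chi_s>0$.
\end{prop}

\begin{proof}
Let $\|\cdot\|_s$ be the norm of $L^s(\Pb^k)$. By \eqref{crude}, the $L^s$ norm of $1+\|\Delta_i\|$ is multiplied by at most $1+C(i+1)^{\beta-\gamma}$ at a step $i+1\neq k$. Step $k$ costs an extra factor $C(1+R_k)$. This settles the case $\beta<\gamma$, and also any bounded range of $n$. We now suppose $\beta\ge\gamma$ and fix a large horizon $n$.

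\medskip\noindent\textbf{Step 1: an adapted norm.}
Since $s<p_0$, we can choose $B\ge1$, independent of $n$, such that $\E[R^s\1_{R>n^B}]\le Cn^{-2s}$. For $i\le n$, set
\[
U_i=n^{1-\beta}I_d+\sum_{j=1}^i\nabla_h^2g(X_j,\theta_{j-1})\1_{R_j\le n^B},\qquad |x|_i=\|U_i^{1/2}x\| .
\]
For $i<n$, we have $D_i\preceq c_\gamma n^{1-\gamma}S_i^{-1}$ and $D_i\preceq c_\gamma c_\beta n^{\beta-\gamma}I_d$. Hence $U_i\preceq n^{1-\beta}I_d+S_i\preceq Cn^{1-\gamma}D_i^{-1}$, that is,
\begin{equation}\label{UDU}
\|U_i^{1/2}D_iU_i^{1/2}\|\le Cn^{1-\gamma}.
\end{equation}

Fix $i<n$. Let $u$ be the largest eigenvalue of $\Phi_{i+1}^TU_i^{-1}\Phi_{i+1}$, let $v$ be an associated unit eigenvector, and let $z=\Phi_{i+1}^T\Delta_i$. These can be taken measurable with respect to $\F_i$ and $\Phi_{i+1}$. They satisfy
\[
u\le n^{\beta-1}R_{i+1},\qquad \|z\|\le\sqrt u\,|\Delta_i|_i .
\]
Let $a=a(z,v)$ and $b=b(z)$ be computed with the observation $X_{i+1}$, with $b=0$ if $z=0$. By \eqref{UDU},
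\begin{equation}\label{stepU}
|\Delta_{i+1}|_i\le|\Delta_i|_i+Cn^{1-\gamma}\sqrt u\left(\|\varepsilon_{i+1}\|+b\|z\|\right).
\end{equation}

\medskip\noindent\textbf{Step 2: the determinant.}
Let $J=\det U_{i+1}/\det U_i$. All eigenvalues of $U_i^{-1}U_{i+1}$ are at least $1$, so $J\ge1$ and $U_{i+1}\preceq JU_i$. Since $\det(I+M)\ge1+\Tr M$ for $M\succeq0$, we also have
\begin{equation}\label{Jlow}
J\ge1+ua\qquad\text{on }\{R_{i+1}\le n^B\}.
\end{equation}
Set
\[
\lambda=\frac n{\log^2n},\qquad Z_i=|\Delta_i|_i\left(\frac{\det U_i}{\det U_0}\right)^{-\lambda-1/2},\qquad z_n=C_Fn^{\nu(B+1)} .
\]
Using \eqref{stepU} and $|\Delta_{i+1}|_{i+1}\le\sqrt J\,|\Delta_{i+1}|_i$, we get
\begin{equation}\label{recZ}
Z_{i+1}\le Z_i(1+CW)+Cn\sqrt{R_{i+1}}\left(\|\varepsilon_{i+1}\|+Lz_n\right),\qquad
W=n^{1-\gamma}ubJ^{-\lambda}\1_{\|z\|\ge z_n}.
\end{equation}

\medskip\noindent\textbf{Step 3: the size of $W$.}
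We claim that, on the event $\{u>0,\ R_{i+1}\le n^B,\ \|z\|\ge z_n\}$,
\begin{equation}\label{claim}
\E\left[b^s(1+ua)^{-s\lambda}\mid\F_i,\Phi_{i+1}\right]\le C(\lambda u)^{-\kappa}.
\end{equation}
Put $t_0=1/(\lambda u)$, so that $t_0\ge n^{-B-1}$. By \textbf{(F1)}, the choice of $z_n$ and the bound $b\le L$,
\[
\E\left[b^s\1_{a\le t}\mid\F_i,\Phi_{i+1}\right]\le Ct^\kappa\qquad\text{for all }t\ge t_0 .
\]
For $\lambda\ge2$ and $x\ge0$, one has $(1+x/\lambda)^\lambda\ge x^2/4$. Thus $(1+ua)^{-s\lambda}\le C2^{-2js}$ on $\{2^jt_0<a\le2^{j+1}t_0\}$. The left side of \eqref{claim} is therefore at most
\[
Ct_0^\kappa\Big(1+\sum_{j\ge0}2^{(j+1)\kappa-2js}\Big),
\]
and the series converges because $\kappa\le s$. This proves \eqref{claim}.

Suppose $i+1\ne k$. Combining \eqref{Jlow}, \eqref{claim} and $u\le n^{\beta-1}R_{i+1}$ gives
\begin{align*}
\E^k\left[W^s\mid\F_i\right]
&\le Cn^{s(1-\gamma)}\lambda^{-\kappa}n^{(\beta-1)(s-\kappa)}\E\left[R^{s-\kappa}\right]+Cn^{s}\,\E\left[R^s\1_{R>n^B}\right]\\
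&\le Cn^{\chi_s}(\log n)^{2\kappa}+Cn^{-s}.
\end{align*}

\medskip\noindent\textbf{Step 4: conclusion.}
Let $\delta_n=C\left(n^{\chi_s/s}\log^2n+1/n\right)$. Minkowski's inequality in \eqref{recZ} yields
\[
\|Z_{i+1}\|_s\le(1+\delta_n)\|Z_i\|_s+n^C\qquad(i+1\ne k).
\]
For $i+1=k$, the bound $W\le LnR_k$ yields $\|Z_k\|_s\le n^C(1+R_k)(1+\|Z_{k-1}\|_s)$. As $Z_0\le C\sqrt n$, we obtain
\[
\|Z_n\|_s\le n^C(1+R_k)(1+\delta_n)^n .
\]
Finally $I_d\preceq U_0\preceq U_n\preceq Cn^{B+1}I_d$, so that $\|\Delta_n\|\le Z_ne^{C\lambda\log n}=Z_ne^{Cn/\log n}$. We can therefore take $\omega_n=sn\log(1+\delta_n)+Cn/\log n$, which has the stated behavior.
\end{proof}

\subsection{Proofs of Theorem \ref{theo:conv} and Proposition \ref{prop:small}}

Since $\chi<0$, we can fix $s\in(p,p_0)$ with $\chi_s<0$. Let $1\le r<s/2$, and set $\Xi_0=1$ and $\Xi_k=(1+k^{-\gamma}R_k)^{2r}$ for $k\ge1$.

H\"older's inequality, Proposition \ref{prop:key} and Lemma \ref{lem:good} bound $\E^k[(1+V_{i+1}^r)\1_{\G_i^c}]$ by $Ce^{-ci}(1+R_k)^{2r}$. If $k>i+1$, the conditioning has no effect and the last factor can be omitted. If $k\le i+1$, a power of $k$ can be absorbed in the exponential. In all cases,
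\begin{equation}\label{bad}
\E^k\left[(1+V_{i+1}^r)\1_{\G_i^c}\right]\le Ce^{-ci}\,\Xi_k .
\end{equation}
For the step of index $k\geq1$, inequality \eqref{crude} and \textbf{(A3)} give
\begin{equation}\label{jump}
\E^k\left[V_k^r\mid\F_{k-1}\right]\le C\,\Xi_k\left(V_{k-1}^r+k^{-\gamma r}\right)\qquad\text{on }\G_{k-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:conv}]
\textbf{Step 1: bounded moments.}
Let $f_i=\E^k[1+V_i^r]$. For $i+1\ne k$, Lemma \ref{lem:descent} and \eqref{bad} give
\[
f_{i+1}\le(1+C\eta_i^2)f_i+Ce^{-ci}\,\Xi_k .
\]
Since $\sum_i\eta_i^2<\infty$, the sequence is bounded when $k=0$. For $k\ge1$, it follows that $f_i\le C$ for $i<k$. Then $f_k\le C\,\Xi_k$ by \eqref{bad} and \eqref{jump}. Continuing the recursion, we find
\begin{equation}\label{bounded}
\sup_{i\ge0}\E^k\left[V_i^r\right]\le C\,\Xi_k .
\end{equation}

\medskip\noindent\textbf{Step 2: a localized bound.}
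For $t\ge n$, let $\pi(t)=(tn^{-1-\gamma})^r+\exp(-cn^{2-\gamma}/t)$. We show that, for $0\le k\le n$ and $n$ large,
\begin{equation}\label{local}
\E^k\left[V_n^r\1_{T_n\le t}\right]\le C\,\Xi_k\min\{1,\pi(t)\}.
\end{equation}
Here $t$ may depend on $\Phi_k$. In view of \eqref{bounded}, only the bound with $\pi(t)$ needs a proof.

Put $h_i=\E^k[V_i^r\1_{T_i\le t}]$ and $\delta=cn^{1-\gamma}/t$, with $c$ so small that $\delta\le1/2$. Let $\lfloor n/4\rfloor\le i<n$. On $\G_i\cap\{T_i\le t\}$, the drift term of Lemma \ref{lem:descent} is at most $-2\delta V_i^r$, by Lemma \ref{lem:good}. Young's inequality gives
\[
C\eta_i^2V_i^{r-1}+C\eta_i^{2r}\le\delta V_i^r+C\delta\left(\eta_i^2/\delta\right)^r .
\]
Moreover $\{T_{i+1}\le t\}\subset\{T_i\le t\}$. Hence, for $i+1\ne k$,
\[
h_{i+1}\le(1-\delta)(1+C\eta_i^2)h_i+C\delta\,(tn^{-1-\gamma})^r+Ce^{-cn}\,\Xi_k .
\]
Consequently, whenever $\lfloor n/4\rfloor\le i\le j\le n$ and $k\notin(i,j]$,
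\begin{equation}\label{iter}
h_j\le Ce^{-\delta(j-i)}h_i+C\,\Xi_k(tn^{-1-\gamma})^r .
\end{equation}

If $k=0$, take $i=\lfloor n/4\rfloor$ and use \eqref{bounded}. This gives $h_j\le C\pi(t)$ for all $j\in[n/2-1,n]$. If $1\le k\le n/2$, take $i=\lceil n/2\rceil$ and $j=n$, and use \eqref{bounded} again.

If $k>n/2$, then $h_{k-1}\le C\pi(t)$ by the first case, because $\F_{k-1}$ is independent of $\Phi_k$. Since $k^{-\gamma}\le Ctn^{-1-\gamma}$, inequalities \eqref{bad} and \eqref{jump} give $h_k\le C\,\Xi_k\pi(t)$. We then apply \eqref{iter} with $i=k$ and $j=n$. This proves \eqref{local}.

\medskip\noindent\textbf{Step 3: summing over the largest covariate.}
Use H\"older's inequality and \eqref{bounded} with $k=0$ and some $r>p/2$. By Lemma \ref{lem:max}, we can choose $K$ so that the event $\{T_n>K\max\{n,R_1,\dots,R_n\}\}$ contributes $O(n^{-p})$ to $\E[V_n^{p/2}]$. The rest of $\{T_n>Kn\}$ is covered by the events $\{R_k>n,\ T_n\le KR_k\}$, $1\le k\le n$. Applying \eqref{local} with $r=p/2$ and $t=KR_k$, we get
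\[
\E\left[V_n^{p/2}\1_{T_n>Kn}\right]\le Cn^{-p}+C\,\E\Big[\1_{R>n}\min\{1,\pi(KR)\}\sum_{k=1}^n(1+k^{-\gamma}R)^p\Big].
\]
Since $\gamma p>1$, the sum is at most $C(n+R^p)$, hence at most $CR^p$ on $\{R>n\}$. Since $1+\gamma>2-\gamma$, we have $\pi(KR)\le C(R/n^{2-\gamma})^{p/2}$. Therefore
\begin{equation}\label{high}
\E\left[V_n^{p/2}\1_{T_n>Kn}\right]\le C\left(n^{-p}+\tau_n\right).
\end{equation}
On the other hand, \eqref{local} with $k=0$ and $t=Kn$ gives
\begin{equation}\label{low}
\E\left[V_n^r\1_{T_n\le Kn}\right]\le Cn^{-\gamma r}\qquad\text{for }1\le r<s/2 .
\end{equation}

Taking $r=p/2$ proves the first statement. If $\tau_n=o(n^{-\gamma p/2})$, then \eqref{high}, together with \eqref{low} for some $r>p/2$, shows that $n^{\gamma p/2}\|\Delta_n\|^p$ is uniformly integrable. Proposition \ref{prop:clt} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
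For $K$ large, Chernoff's bound gives $\Pb[T_n>K(n+1)]\le Ce^{-cn}$. So \eqref{bad}, with $k=0$, remains true when $\G_n$ is replaced by $\G_n\cap\{T_n\le K(n+1)\}$. On this event $\lambda_{\min}(D_n)\ge c\eta_n$. With $r=p/2$, Lemma \ref{lem:descent} and Young's inequality give, for large $n$,
\[
\E\left[V_{n+1}^r\right]\le(1-c\eta_n)\E\left[V_n^r\right]+C\eta_n^{r+1}.
\]
We conclude by Chung's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{theo:one}}

Here $\chi_s<0$ for all $s\ge p$. The proof of \eqref{bounded} only used $\sum_i\eta_i^2<\infty$, so $\sup_n\E[V_n^r]<\infty$ for every $r$. Call a sequence of events \emph{negligible} if their probabilities are $O(n^{-A})$ for every $A$.

Let $\mathcal H_n\subset\G_n$ be $\F_n$-measurable events with negligible complements. Suppose that, for some $\alpha>0$ and all large $n$,
\[
\nabla G(\theta_n)^TD_n\nabla G(\theta_n)\ge\frac{\alpha V_n}{n+1}\qquad\text{on }\mathcal H_n .
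\]
We use Lemma \ref{lem:descent} and Young's inequality on $\mathcal H_n$, and the Cauchy--Schwarz inequality on its complement. For $r\ge1$, $0<\alpha'<\alpha$ and large $n$, this gives
\[
\E\left[V_{n+1}^r\right]\le\left(1-\frac{r\alpha'}n\right)\E\left[V_n^r\right]+Cn^{-r-1}.
\]
If $\alpha'\neq1$, Chung's lemma yields
\begin{equation}\label{boot}
\E\left[V_n^r\right]=O\left(n^{-r\min\{\alpha',1\}}\right).
\end{equation}

First take $\mathcal H_n=\G_n\cap\{T_n\le K(n+1)\}$ with $K>L\E[R]$. Its complement is negligible because $R$ has all moments. By Lemma \ref{lem:good}, \eqref{boot} holds for some $\alpha'>0$ independent of $r$. Hence $\{\max_{\sqrt n\le i\le n}\|\Delta_i\|>\delta\}$ is negligible for each $\delta>0$.

Next, $S_n-\sum_{i<n}\nabla^2G(\theta_i)$ is a martingale whose increments are bounded in every $L^s$. The map $\nabla^2G$ is bounded and continuous. By Burkholder's inequality, $\{\|S_n/(n+1)-H\|>\delta\}$ is therefore negligible too.

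We may now take
\[
\mathcal H_n=\G_n\cap\{\|\Delta_n\|\le\delta\}\cap\{\|S_n/(n+1)-H\|\le\delta\}.
\]
For large $n$, the truncation is inactive on this event. Moreover $\nabla G(h)^TH^{-1}\nabla G(h)\sim2(G(h)-G(\theta))$ as $h\to\theta$. For small $\delta$, we can thus take $\alpha$ close to $2c_\gamma>1$. Then \eqref{boot} gives $\E[V_n^r]=O(n^{-r})$ for all $r\ge1$. The theorem follows from Proposition \ref{prop:clt} by uniform integrability. \qed

\subsection{Proof of Theorem \ref{theo:div}}

When $\chi>0$, the upper bound is Proposition \ref{prop:key} with $s=p$ and $k=0$. We turn to the lower bounds.

The law of $\Phi$ charges no hyperplane through the origin. By compactness of the sphere, there is $\delta\in(0,1)$ such that, for all unit vectors $v,v'$,
\[
\Pb\left[|v^T\Phi|\ge\delta,\ |v'^T\Phi|\ge\delta,\ \|\Phi\|\le1/\delta\right]\ge1/2 .
\]
For a sequence $t_i\in(0,1]$, define
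\[
\mathcal E_i=\left\{\|\Phi_i\|\le1/\delta,\ \nabla^2\ell(Y_i,\Phi_i^T\theta_{i-1})\le t_i\right\},\qquad
\mathcal B_n=\mathcal E_1\cap\dots\cap\mathcal E_n .
\]
Take for $v$ a leading eigenvector of $D_n$, and for $v'$ the direction of $\Delta_n$ (any direction if $\Delta_n=0$). Since $\|D_n\Phi_{n+1}\|\ge\|D_n\|\,|v^T\Phi_{n+1}|$, Assumption \textbf{(F2)} gives
\[
\E\left[\|\Delta_{n+1}-\Delta_n\|^p\1_{\mathcal E_{n+1}}\mid\F_n\right]\ge c_0^p\,\|D_n\|^p\,t_{n+1}^\kappa(1+\|\Delta_n\|)^p,\qquad c_0^p=c_F\delta^{2p}/2 .
\]
In particular, $\Pb[\mathcal B_n]>0$ for all $n$. By Minkowski's inequality,
\begin{equation}\label{growth}
\E\left[(1+\|\Delta_{n+1}\|)^p\1_{\mathcal E_{n+1}}\mid\F_n\right]^{1/p}\ge\left(c_0\|D_n\|\,t_{n+1}^{\kappa/p}-1\right)(1+\|\Delta_n\|).
\end{equation}
On $\mathcal B_n$, we have
\[
\|S_n\|\le\|S_0\|+\delta^{-2}\sum_{i=1}^nt_i,\qquad
\|D_n\|\ge\gamma_{n+1}\min\left\{\frac{n+1}{\|S_n\|},\beta_{n+1}\right\}.
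\]

Suppose $\chi>0$ and take $t_i=i^{-\beta}$. Then $\|D_n\|\ge cn^{\beta-\gamma}/\log n$ on $\mathcal B_n$. Let $f_n=\E[(1+\|\Delta_n\|)^p\1_{\mathcal B_n}]$, which is positive. By \eqref{growth}, for large $n$,
\[
f_{n+1}\ge c\,n^{\chi}(\log n)^{-p}f_n .
\]
Hence $\log f_n\ge(\chi+o(1))\,n\log n$, as required.

Suppose $\chi=0$. If $\beta<1$, keep $t_i=i^{-\beta}$; the logarithm then disappears from the bound on $\|D_n\|$. If $\beta=1$ and $\kappa=0$, take $t_i=i^{-2}$. In both cases the factor in \eqref{growth} is at least $c\,c_\gamma-1$ on $\mathcal B_n$, with $c$ independent of $c_\gamma$. It exceeds $2$ when $c_\gamma$ is large. \qed

\subsection{Proof of Theorem \ref{theo:lm}}

The matrices $D_n$ depend only on the design. Given the design, $\Delta_n$ is an affine function of the noises. Its second moment thus depends on the law of $\epsilon$ only through $\sigma^2$, and we may assume that $\epsilon$ is Gaussian.

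\medskip\noindent\textbf{Sufficiency.}
Under (ii), Assumptions \textbf{(A1)} to \textbf{(A3)} hold with $p=2$ and $2<p_0<q/2$. Since $\nabla^2\ell=1$, \textbf{(F1)} holds with $\kappa=2$, and then $\chi=-2\gamma$. With $x_n=n^{2-\gamma}$,
\[
\tau_n\le3\int_0^\infty t\min\{1,t/x_n\}\,\Pb[R>t]\,dt .
\]
Since $2<q/2<3$, this is $O(x_n^{2-q/2})=O(n^{-\gamma})$. It is $o(n^{-\gamma})$ if the tail of $\|\Phi\|$ is $o(t^{-q})$. Theorem \ref{theo:conv} gives both sufficiency statements.

\medskip\noindent\textbf{Necessity.}
Assume (i), and let $\Delta_n^{j}$ be the error started from the canonical vector $\Delta_0=e_j$. Its conditional mean $\bar\Delta_n^j$ given the design follows the recursion
\[
\bar\Delta^j_{i+1}=\left(I_d-D_i\Phi_{i+1}\Phi_{i+1}^T\right)\bar\Delta^j_i .
\]
Since $\bar\Delta_1^j$ is square integrable for each $j$, we have $\E[R^2]<\infty$.

The matrices $S_i'=S_i-\Phi_1\Phi_1^T$, $i\ge1$, are positive definite and independent of $\Phi_1$, and $S_i'/i\to H$ almost surely. So there is $K$ such that the decreasing events
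\[
\mathcal K_n=\left\{K^{-1}iI_d\preceq S_i'\preceq KiI_d\ \text{ for all }1\le i\le n\right\}
\]
all have probability at least $1/2$.

On $\mathcal K_i$ we have $\|D_i\|\le C\eta_i$. Expanding the square, we see that the conditional expectation of $\|H^{1/2}\bar\Delta^j_{i+1}\|^2$ given $\F_i$ is at most $(1+C\eta_i^2)\|H^{1/2}\bar\Delta^j_i\|^2$ on this event. Therefore
\[
\E^1\left[\|\bar\Delta_i^j\|\1_{\mathcal K_i}\right]\le C(1+R_1)\qquad\text{for all }i\ge1 .
\]

Suppose $R_1\ge1$ and let $v=\Phi_1/\|\Phi_1\|$. The Sherman--Morrison formula gives
\[
S_i^{-1}v=\frac{S_i'^{-1}v}{1+R_1v^TS_i'^{-1}v},
\]
so $\|D_iv\|\le Ci^{1-\gamma}/R_1$ on $\mathcal K_i$. Summing the increments, we find
\[
\E^1\left[\left|v^T(\bar\Delta_n^j-\bar\Delta_1^j)\right|\1_{\mathcal K_n}\right]\le Cn^{2-\gamma}.
\]

On the other hand, $v^T\bar\Delta_1^j=(1-R_1v^TD_0v)\,v^Te_j$, and $|v^Te_j|\ge d^{-1/2}$ for at least one $j$. If $A$ is large enough and $R_1\ge An^{2-\gamma}$, it follows that $\E^1[\|\bar\Delta_n^j\|]\ge cR_1$ for this $j$. By Jensen's inequality,
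\begin{equation}\label{nec}
\sum_{j=1}^d\E\left[\|\Delta_n^j\|^2\1_{R_1\ge An^{2-\gamma}}\right]\ge c\,n^{4-2\gamma}\,\Pb\left[R\ge An^{2-\gamma}\right].
\end{equation}
By (i), the left side is $O(n^{-\gamma})$. Hence $\Pb[R\ge An^{2-\gamma}]=O(n^{-(4-\gamma)})$, which is (ii).

Finally, suppose that the limit in the statement holds for every $\theta_0$. Together with Proposition \ref{prop:clt}, it implies that $n^\gamma\|\Delta_n^j\|^2$ is uniformly integrable. The left side of \eqref{nec} is then $o(n^{-\gamma})$, and the tail of $\|\Phi\|$ is $o(t^{-q})$. \qed

\subsection{Proofs of Theorems \ref{theo:glm} and \ref{theo:per}}

\begin{proof}[Proof of Theorem \ref{theo:glm}]
If $\nabla^2\ell\ge\alpha$, then $\1_{a(z,1)\le t}\le(t/\alpha)^{p/2}$. Under \eqref{selfb}, if $|z|\ge t^{-1/2}$ and $a(z,1)\le t$, then $b(z)\le(\sqrt{2K}+|\varepsilon|)\sqrt t$. In both cases \textbf{(F1)} holds with $\kappa=p/2$, and $\chi=p(\beta/2-\gamma)$.
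\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:per}]
Since $\rho'$ is odd, $\theta$ minimizes $G$. Assumptions \textbf{(A1)} and \textbf{(A3)} are clear. The density of $\epsilon-z$ modulo $2\pi$ is bounded above and below by positive constants, uniformly in $z$. The lower bound gives \textbf{(A2)}, and the upper bound gives \textbf{(F1)}.

By periodicity, $|\rho'(u)|\ge c|u|$ for $|u|\ge2\pi$. In \textbf{(F2)}, restrict the expectation to $\epsilon\in[2\pi,4\pi]$ if $z\le0$, and to $\epsilon\in[-4\pi,-2\pi]$ if $z>0$. There $|\epsilon-z|\ge|z|+2\pi$, the density of $\epsilon$ is bounded below, and $\epsilon-z$ runs over a full period. So \textbf{(F2)} holds. We conclude with Theorems \ref{theo:conv} and \ref{theo:div}.
\end{proof}

\appendix

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:good}]
Choose $M$ such that $L\,\E[R\1_{R>M}]\le\mu/2$. The matrices $\nabla_h^2g(X_i,\theta_{i-1})\1_{R_i\le M}$, $i\ne k$, are bounded. Under $\Pb^k$, their conditional means given $\F_{i-1}$ are at least $\frac\mu2I_d$. Their sum over $i\le n$ is at most $S_n$. Azuma's inequality, applied to each entry, gives the first claim. On $\G_n$ we have
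\[
\min\{1,c_\beta\mu/4\}(n+1)S_n^{-1}\preceq A_n\preceq\frac4\mu I_d,
\]
which gives the other two.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
The function $F=(G-G(\theta))^r$ is twice continuously differentiable, with $\|\nabla^2F(h)\|\le C\|h-\theta\|^{2r-2}$. Hence
\[
F(h+x)\le F(h)+\nabla F(h)^Tx+C\left(\|h-\theta\|^{2r-2}\|x\|^2+\|x\|^{2r}\right).
\]
Take $h=\theta_n$ and $x=\theta_{n+1}-\theta_n$. The conditional mean of $x$ is $-D_n\nabla G(\theta_n)$. On $\G_n$, Assumptions \textbf{(A1)} and \textbf{(A3)} give $\E[\|x\|^{2j}\mid\F_n]\le C\eta_n^{2j}(1+V_n^j)$ for $j\in\{1,r\}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Since $\E[R^2]<\infty$, the probability that at least $j$ of the variables $R_1,\dots,R_n$ exceed $n^{3/4}$ is at most $(Cn^{-1/2})^j$. By Bernstein's inequality, $\sum_{i\le n}R_i\1_{R_i\le n^{3/4}}$ exceeds $n(\E[R]+1)$ with probability at most $e^{-cn^{1/4}}$. Outside these two events,
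\[
T_n\le\|S_0\|+Ln(\E[R]+1)+Lj\max_{i\le n}R_i .
\]
It suffices to take $j\ge2A$.
\end{proof}

\section{Proof of Proposition \ref{prop:clt}}

By Lemma \ref{lem:good} and the Borel--Cantelli lemma, $\G_n$ almost surely holds for large $n$. Also $T_n=O(n)$ almost surely. Thus $\sum_n\|D_n\|^2<\infty$ and $\sum_n\lambda_{\min}(D_n)=\infty$. Taylor's formula gives
\[
\E\left[V_{n+1}\mid\F_n\right]\le\left(1+C\|D_n\|^2\right)V_n+C\|D_n\|^2-2\mu\lambda_{\min}(D_n)V_n .
\]
By the Robbins--Siegmund theorem \cite{RS}, $V_n$ converges and $\sum_n\lambda_{\min}(D_n)V_n<\infty$ almost surely. Hence $\theta_n\to\theta$. The strong law for martingales with increments bounded in $L^2$ then gives $S_n/n\to H$, and so $A_n\to H^{-1}$.

For the limit law, we compare with a linear recursion, as in \cite{LP}. Let $\Upsilon_0=0$ and
\[
\Upsilon_{n+1}=(1-\gamma_{n+1})\Upsilon_n-\gamma_{n+1}\zeta_{n+1},
\]
where
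\[
\zeta_{n+1}=A_n\left(\nabla_hg(X_{n+1},\theta_n)-\nabla G(\theta_n)\right)\1_{\G_n\cap\{\|\Delta_n\|\le1\}} .
\]
The $\zeta_n$ are martingale differences with bounded conditional moments of order $p_0>2$. Their conditional covariances tend to $H^{-1}\Sigma H^{-1}$.

In $n^{\gamma/2}\Upsilon_n$, the weights of the $\zeta_i$ are deterministic and tend to $0$ uniformly. The sum of their squares tends to $c_\gamma/2$ if $\gamma<1$, and to $c_\gamma^2/(2c_\gamma-1)$ if $\gamma=1$. So $\E[\|\Upsilon_n\|^2]\le Cn^{-\gamma}$, and $n^{\gamma/2}\Upsilon_n$ converges in distribution to $N$ by the martingale central limit theorem \cite[Corollary 3.1]{HH}.

Let $w_n=\|\Delta_n-\Upsilon_n\|$ and fix a small $\delta>0$. Since $A_n\nabla G(\theta_n)=\Delta_n+o(\|\Delta_n\|)$, we have, almost surely for large $n$,
\[
w_{n+1}\le\left(1-(1-\delta)\gamma_{n+1}\right)w_n+\delta\gamma_{n+1}\|\Upsilon_n\| .
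\]
Let $\bar w_n$ solve this recursion with equality, starting from $0$ at a deterministic time after which $\gamma_n\le1$. Then $w_n\le\bar w_n+o(n^{-\gamma/2})$ almost surely; when $\gamma=1$, this uses $(1-\delta)c_\gamma>1/2$. Moreover $\E[\bar w_n]\le C\delta n^{-\gamma/2}$, with $C$ independent of small $\delta$. Thus $n^{\gamma/2}w_n\to0$ in probability, which ends the proof. \qed

\begin{thebibliography}{99}

\bibitem{BBGS} B. Bercu, J. Bigot, S. Gadat and E. Siviero. A stochastic Gauss--Newton algorithm for regularized semi-discrete optimal transport. \emph{Information and Inference}, 12, 2023.

\bibitem{BFG} B. Bercu, L. Fredes and E. Gbaguidi. An hybrid stochastic Newton algorithm for logistic regression. arXiv:2512.01790, 2025.

\bibitem{BGP} B. Bercu, A. Godichon-Baggioni and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM J. Control Optim.}, 58, 2020.

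\bibitem{BG} C. Boyer and A. Godichon-Baggioni. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. arXiv:2011.09706, 2020.

\bibitem{Ch} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25, 1954.

\bibitem{VW} J. de Vilmarest and O. Wintenberger. Stochastic online optimization using Kalman recursion. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{GLP} A. Godichon-Baggioni, W. Lu and B. Portier. Online estimation of the inverse of the Hessian for stochastic optimization with application to universal stochastic Newton algorithms. arXiv:2401.10923, 2024.

\bibitem{GT} A. Godichon-Baggioni and P. Tarrago. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370, 2023.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

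\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem{HJK} M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467, 2011.

\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.

\bibitem{LP} R. Leluc and F. Portier. Asymptotic optimality of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.

\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

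\end{thebibliography}

\end{document}
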